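\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\waic}{\mathrm{WAIC}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\pbma}{p_{\mathrm{BMA}}}
\newcommand{\one}{\mathbf{1}}

\title{A Phase Transition for WAIC-Weighted Averaging over\\
Decision Trees with Catalan-Exponential Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strongly must a prior penalise tree size before a WAIC-weighted average of
decision trees can be acted upon? We study the average over all trees on $d$
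features, with continuous thresholds, $C$ classes, Dirichlet-Multinomial leaves
and a Catalan-exponential prior that charges $\gamma$ per leaf. For designs with
density bounded above and below, and class probabilities bounded away from zero,
the critical charge is
\[
  \gamma=\tfrac{C-1}{2}\,\log\log(3d)+O(1).
\]
There are three main results. First, above this value the average satisfies a
non-asymptotic oracle inequality with no factor $\log N$. In fixed dimension it
adapts to H\"older smoothness $\beta\le1$ at the exact minimax rate. Second, below
this value the weights overfit for \emph{every} such distribution: they concentrate
on trees with a number of leaves at least proportional to the sample size $N$ and
with error bounded away from zero. Third, when the true tree is a single leaf the
transition occurs at a single point. There the tree size jumps from $O_P(1)$ to
order $N$, with no intermediate phase. We deduce a sample-size criterion for
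committing to the average, and show that the entropy of the weights cannot signal
commitment by tending to zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For decision trees with Dirichlet-Multinomial (DM) leaves, the widely applicable
information criterion \citep[WAIC;][]{watanabe2010} has a closed form, and it is
natural to average trees with weights proportional to
$\text{prior}\times e^{-\waic/2}$. \citet{jakaite2026} ask when this form of Bayesian
model averaging (BMA) is reliable enough to act upon. They argue that the answer
is set by the Catalan-exponential prior, whose parameter $\gamma$ is the price of a
leaf. Their bounds concern a finite list of given trees separated by a gap in WAIC.

In applications the trees are not given: shapes, features and thresholds are all
searched. WAIC corrects for fitting the leaves, but not for this search. Nor does
a proper prior automatically pay for it, because WAIC weights are not a Bayesian
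posterior. We determine how much the prior has to pay. Write $\nu=C-1$.

\paragraph{Oracle inequality (Section~\ref{sec:oracle}).}
If $\gamma$ exceeds $\frac\nu2\log\log(3d)$ by a constant, the squared
total-variation risk is controlled by the best trade-off between approximation
error and Kullback--Leibler cost under the prior (Theorem~\ref{thm:oracle}). No
$\log N$ appears, although the thresholds vary continuously. For completely
arbitrary designs the result holds with $Nd$ in place of $d$.

\paragraph{Overfitting (Section~\ref{sec:overfit}).}
If $\gamma$ falls short of the same value by a constant, the weights move to trees
with at least $cNe^{-2\gamma/\nu}$ leaves. A tree drawn from the weights is
inconsistent, and the average is inconsistent at the design points
(Theorem~\ref{thm:overfit}). For suitable designs the oracle inequality also fails
for the average out of sample, by a power of $N$ (Corollary~\ref{cor:out}).

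The idea behind the threshold is as follows. Relative to the truth, a leaf with $n$
observations has expected weight of order $n^{\nu/2}$. This expectation is carried
by class counts of probability $e^{-\Theta(n)}$, and a search over $d$ features
finds such counts when $n\lesssim\log d$. A spurious leaf therefore earns
$(\log d)^{\nu/2}$ and costs $e^\gamma$.

\paragraph{The critical point (Section~\ref{sec:sharp}).}
For a single-leaf truth, the sparse regime emphasised by \citet{jakaite2026}, we
close the remaining window. One number $\gamma_c$ separates bounded trees and error
$O_P(N^{-1/2})$ from linearly many leaves and constant error
(Theorem~\ref{thm:sharp}).

\paragraph{Related work.}
Weights built from information criteria are known as Akaike or pseudo-BMA weights
\citep{buckland1997,yao2018}. The oracle inequality of \citet{leung2006} for
Gaussian projections uses the flatter weights $e^{-\mathrm{AIC}/4}$.
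\citet{birge2007} identify minimal penalties for \emph{selecting} a model from a
large collection. We know of no earlier identification of the critical prior for
the weights $e^{-\waic/2}$ on trees.

\emph{Overfitting of hierarchical priors.}
The closest results concern genuine posteriors in binary regression.
\citet{diaconis1993} show that dyadic priors are consistent except at the
regression function $1/2$, where the tail of the prior decides. \citet{coram2006}
prove consistency away from $1/2$ for random split points on an interval. We
borrow their use of a self-similar partition function. For WAIC weights the
failure is not confined to an exceptional truth.

\emph{Risk bounds for trees.}
Oracle inequalities for optimal trees with free thresholds cost a factor $\log N$
or $\log(Nd)$ per leaf \citep{chatterjee2021,xu2026}, albeit in a stronger loss
than ours. The contraction rates of \citet{linero2018} and \citet{rockova2020} also
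carry logarithms. For dyadic partitions they can be removed \citep{akakpo2012}.
Our upper bound combines a new coding of continuous thresholds with fractional
likelihood moments, as in \citet{zhang2006}, and the test sets of
\citet{yatracos1985}. Section~\ref{sec:sharp} uses a finite-size criterion, a
strategy familiar from percolation \citep{duminil2016}.

\paragraph{Paper organisation.}
After the definitions in Section~\ref{sec:model}, the three theorems are proved in
Sections~\ref{sec:oracle}--\ref{sec:sharp}. Section~\ref{sec:decision} returns to
the commitment question and Section~\ref{sec:discussion} lists what remains open.
Appendix~\ref{sec:uniform} proves the uniform deviation bound.

\section{Model}
\label{sec:model}

\subsection{Data and loss}

The pairs $(X_i,Y_i)\in[0,1]^d\times\{1,\dots,C\}$, $i\le N$, are independent with
law $P$, design $P_X$ and class probabilities $p(y\mid x)$. Their empirical measure
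is $\PN$. Throughout, $C\ge2$ and $p(y\mid x)\ge\tau>0$. The design is
\emph{regular} if it has a density with values in $[\tau,1/\tau]$. In the
\emph{noise model}, $P_X$ is uniform and $p(y\mid x)=p_y$.

For a conditional law $q$, let $\|q-p\|$ and $\|q-p\|_N$ be the means of the
total-variation distance $\tv(q(\cdot\mid x),p(\cdot\mid x))$ under $P_X$ and over
the design points, respectively. Unless stated otherwise, $A$ and $c$ are positive
constants depending only on $C$, $\tau$ and the Dirichlet parameter $\alpha$. They
may change from line to line, and do not depend on $N$, $d$ or $\gamma$.

\subsection{Catalan-exponential prior}

A tree $T$ has an ordered binary shape with $k=k(T)$ leaves. Each internal node
$\eta$ carries a feature $v_\eta$ and a number $u_\eta\in(0,1)$. The root cell is
$[0,1]^d$. The cell of $\eta$ is cut in direction $v_\eta$ at the threshold $t_\eta$
lying a fraction $u_\eta$ along its side. The leaf cells are $R_1,\dots,R_k$.

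Let $\mu_\lambda$ be the measure that gives mass $\lambda^{k-1}$ to each shape and
makes all $v_\eta,u_\eta$ independent and uniform. The number of shapes with $k$
leaves is the Catalan number $\Cat_{k-1}$, which lies between $ck^{-3/2}4^{k-1}$ and
$4^{k-1}$. The measure $\mu_{1/4}$ has total mass $2$. For $\gamma>0$ the prior is
\begin{equation}
  \pi(dT)=(1-e^{-\gamma})\frac{e^{-\gamma(k-1)}}{\Cat_{k-1}}\,\mu_1(dT)
  \;\ge\;(1-e^{-\gamma})\,\mu_{e^{-\gamma}/4}(dT).
  \label{eq:prior}
\end{equation}
Thus $k$ is geometric and, given $k$, the shape is uniform. This is the prior of
\citet{jakaite2026}, read as a mass per shape as in their sampler. We draw
thresholds from the side of the cell rather than from the range of the data in
it, and we allow small and empty leaves.

The \emph{height} of a node in a complete tree is its distance to the leaves. For
$\theta\in(0,\frac14]$, let $\mathcal T(D,\theta)$ be the set of complete trees of
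depth $D$ with $|2u_\eta-1|\le\theta2^{-h}$ at every internal node of height $h$.
Since $\sum_{h\ge1}2^{-h}=1$ and $\sum_{h\ge1}h2^{-h}=2$, for $\lambda\le1$ we have
\begin{equation}
  1-\theta\le2^D|R_j|\le1+2\theta\ \text{ on }\mathcal T(D,\theta),
  \qquad
  \mu_\lambda(\mathcal T(D,\theta))\ge(\lambda\theta/4)^{2^D}.
  \label{eq:tiling}
\end{equation}

\subsection{WAIC weights}

A leaf with class counts $\bn=(n_y)$ and total $n$ predicts
$\hat p_y=(n_y+\alpha)/(n+C\alpha)$. It contributes
\begin{equation}
  \sum_y n_y\log\hat p_y-\sum_y n_y\bigl[\psi'(n_y+\alpha)-\psi'(n+C\alpha)\bigr]
  \;=:\;\hat\ell(\bn)-r(\bn)
  \label{eq:leaf}
\end{equation}
to $-\waic/2$, where $\psi'$ is the trigamma function and
$\hat\ell(\bn)=\sum_y n_y\log(n_y/n)$.

\begin{lemma}[WAIC penalty]\label{lem:penalty}
With $a=C(\alpha+2)$, we have $0\le r\le a$. If $n\ge1$ and all $n_y\ge\tau n/4$,
then $|r(\bn)-\nu|\le A/n$.
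\end{lemma}

\begin{proof}
The penalty is $n\,\kl(\bn/n\,\|\,\hat p)$ plus the second sum in \eqref{eq:leaf}.
The first part lies between $0$ and $n\log(1+C\alpha/n)\le C\alpha$. The second lies
in $[0,2C]$, since $\psi'$ decreases and $0<\psi'(x)\le x^{-1}+x^{-2}$. If all
$n_y\ge\tau n/4$, the first part is $O(1/n)$ and the second is
$\sum_y(1-n_y/n)+O(1/n)$.
\end{proof}

Let $\hat p_T$ be the prediction of $T$, let $\hat\ell(T)=\sum_j\hat\ell(\bn_j)$, and
let $\ell(p)=\sum_i\log p(Y_i\mid X_i)$. Define
\[
  W_T=e^{-\waic(T)/2-\ell(p)},\quad Z=\int W_T\,d\pi,\quad
  w(dT)=\frac{W_T}{Z}\,\pi(dT),\quad \pbma=\int\hat p_T\,dw.
\]
The unknown factor $e^{-\ell(p)}$ cancels from $w$. With
$\Lambda_T=e^{\hat\ell(T)-\ell(p)}$,
\begin{equation}
  e^{-ak}\Lambda_T\le W_T\le\prod_i\frac{\hat p_T(Y_i\mid X_i)}{p(Y_i\mid X_i)}
  \le\Lambda_T\le\tau^{-N}.
  \label{eq:sandwich}
\end{equation}

\section{Oracle Inequality above the Threshold}
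\label{sec:oracle}

\subsection{Moments and deviations}

Let $p_T$ equal $p_j=P(Y=\cdot\mid X\in R_j)$ on $R_j$, with $p_j$ uniform if $R_j$ is
null. Let $Q_T$ be the law with design $P_X$ and class probabilities $p_T$, and let
$\E_T$ denote expectation for a sample from $Q_T$. Put
$S_j=n_j\kl(\bn_j/n_j\,\|\,p_j)$ and $S_T=\sum_jS_j$. Then
\begin{equation}
  \Lambda_T=e^{S_T}\,\frac{dQ_T^N}{dP^N},\qquad 0\le S_j\le n_j\log(1/\tau).
  \label{eq:factor}
\end{equation}

\begin{lemma}[Fractional moment]\label{lem:moment}
For every $T$ and $\delta\in(0,1]$,
$\E e^{(1-\delta)S_T}=\E_Te^{(1-\delta)S_T}\le(A/\delta)^{\nu k/2}$.
\end{lemma}

\begin{proof}
The leaf counts have the same law under $P$ and $Q_T$. Given the totals they are
independent multinomials, so consider one leaf with total $n\ge1$ and probabilities
$q_y\ge\tau$. By Stirling's formula,
\[
  \Pr(\bn)\,e^{S}=\frac{n!}{\prod_y n_y!}\prod_y\Bigl(\frac{n_y}{n}\Bigr)^{n_y}
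  \le A\sqrt n\,\prod_y(n_y\vee1)^{-1/2}.
\]
Some count is at least $n/C$, so these terms sum to at most $An^{\nu/2}$, the
classical bound for the sum of \citet{shtarkov1987}. If some $n_y<\tau n/2$,
Pinsker's inequality gives $S\ge\tau^2n/2$. Such vectors contribute at most
$An^{\nu/2}e^{-\delta\tau^2n/2}\le A\delta^{-\nu/2}$. For the other vectors the
displayed term is at most $An^{-\nu/2}$, and $S\ge\sum_y(n_y-nq_y)^2/(2n)$. Summing
$e^{-\delta S}$ over the $\nu$ free counts, they contribute at most
$An^{-\nu/2}(n/\delta)^{\nu/2}$.
\end{proof}

Let $\bar n_{jy}=NP(X\in R_j,Y=y)$ and $\bar n_j=\sum_y\bar n_{jy}$. Set
\[
  \Delta_j=\sum_y|n_{jy}-\bar n_{jy}|,\qquad
  V_j=\frac{\Delta_j^2}{\bar n_j+\Delta_j},\qquad V_T=\sum_jV_j,
\]
with $0/0=0$. We have $|n_{jy}-n_jp_{jy}|\le\min(\Delta_j,n_j)$, and hence
\[
  |\hat p_{jy}-p_{jy}|\le\min\Bigl\{1,\frac{\Delta_j+C\alpha}{n_j+C\alpha}\Bigr\}
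  \le\frac{2(\Delta_j+C\alpha)}{n_j+\Delta_j+2C\alpha}.
\]
Both $\bar n_j+\Delta_j$ and $\bar n_j+n_j$ are at most $2(n_j+\Delta_j)$. The bound
$\kl\le\chi^2$ and Jensen's inequality now give
\begin{equation}
  S_j\le AV_j,\qquad
  N\|\hat p_T-p_T\|^2+N\|\hat p_T-p_T\|_N^2\le A(V_T+k).
  \label{eq:SV}
\end{equation}

In this section $L=\log(3d)$ if the design is regular, and $L=\log(3Nd)$ otherwise.
Define the \emph{imbalance} and the \emph{complexity} of a tree by
\[
  B(T)=\sum_\eta\log\frac1{u_\eta(1-u_\eta)},\qquad \kappa(T)=kL+B(T).
\]
Given the shape, $e^{B/2}$ has prior mean at most $4^k$. Finally, let
\[
  f_T(x,y)=\one\{p_T(y\mid x)>p(y\mid x)\},\qquad
  g_T(x)=\tv\bigl(p_T(\cdot\mid x),p(\cdot\mid x)\bigr).
\]

\begin{lemma}[Uniform deviations]\label{lem:uniform}
There are a constant $A_1\ge1$ and a random variable $\xi\ge0$ with
$\Pr(\xi>t)\le Ae^{-t}$ such that, simultaneously for all trees,
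\[
  \max\bigl\{S_T,\ V_T,\ N[(\PN-P)f_T]^2,\ N[(\PN-P)g_T]^2\bigr\}
  \le A_1(\kappa(T)+\xi).
\]
\end{lemma}

The proof is in Appendix~\ref{sec:uniform}.

\subsection{The oracle inequality}

With the infimum taken over all probability measures $\rho$ on trees, define
\[
  \Omega_N=\gamma+\inf_\rho\Bigl\{N\!\int\kl(P\,\|\,Q_T)\,d\rho+\kl(\rho\,\|\,\pi)\Bigr\}.
\]

\begin{theorem}[Oracle inequality]\label{thm:oracle}
There is a constant $A_0\ge1$ such that, if $s:=\gamma-\frac\nu2\log L\ge A_0$, then
for every $N$
\begin{equation}
  \E\int\bigl(\|\hat p_T-p\|^2+\|\hat p_T-p\|_N^2\bigr)\,dw
  \le A\Bigl(1+\frac Ls\Bigr)\frac{\Omega_N}{N},
  \qquad \E\int k\,dw\le\frac{A\,\Omega_N}{s}.
  \label{eq:oracle}
\end{equation}
By convexity, the first bound also holds for
$\E\|\pbma-p\|^2+\E\|\pbma-p\|_N^2$.
\end{theorem}

\begin{proof}
Let $U_T=N[(Q_T-\PN)f_T]^2$. We have $\|p_T-p\|=(Q_T-P)f_T=Pg_T$ and
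$\|p_T-p\|_N=\PN g_T$. Lemma~\ref{lem:uniform} and \eqref{eq:SV} therefore give
\begin{equation}
  N\|\hat p_T-p\|^2+N\|\hat p_T-p\|_N^2\le A(U_T+kL+B+\xi).
  \label{eq:loss}
\end{equation}
Hoeffding's inequality gives $\E_Te^{U_T}\le3$. Put $\delta=\min(1,s/L)/(4A_1)$. By
\eqref{eq:sandwich}, \eqref{eq:factor}, H\"older's inequality and
$(1-\delta)/(1-\delta/2)\le1-\delta/2$,
\[
  \E\bigl[W_Te^{-\delta S_T+\delta U_T/2}\bigr]
  \le\bigl(\E_Te^{(1-\delta/2)S_T}\bigr)^{1-\delta/2}\bigl(\E_Te^{U_T}\bigr)^{\delta/2}
  \le(AL)^{\nu k/2}.
\]
The last step uses Lemma~\ref{lem:moment} and $1/\delta\le4A_1L$. Define
\[
  \Phi_T=\tfrac\delta2U_T-\delta S_T+\tfrac12B+\tfrac34sk,\qquad
  \Theta=\int W_Te^{\Phi_T}\,d\pi.
\]
Since $e^{-\gamma}L^{\nu/2}=e^{-s}$, for large $A_0$ we get
$\E\Theta\le e^\gamma\sum_{k\ge1}(Ae^{-s/4})^k\le e^\gamma$.
Lemma~\ref{lem:uniform} gives $\delta S_T\le(sk+B+\xi)/4$, and Jensen's inequality
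gives $\int\Phi_T\,dw\le\log\Theta-\log Z$. Hence
\begin{equation}
  \E\int\bigl(\tfrac\delta2U_T+\tfrac14B+\tfrac12sk\bigr)\,dw\le\gamma+A-\E\log Z.
  \label{eq:master}
\end{equation}

For any $\rho$ with $\kl(\rho\,\|\,\pi)<\infty$, the Gibbs variational inequality
gives $\log Z\ge\int\log W_T\,d\rho-\kl(\rho\,\|\,\pi)$. By \eqref{eq:sandwich} and
\eqref{eq:factor}, $\E\log W_T\ge-N\kl(P\,\|\,Q_T)-ak$. Since $\gamma\ge1$, we have
$\int e^{k/2}d\pi\le A$, so the same inequality gives
$\int k\,d\rho\le2\kl(\rho\,\|\,\pi)+A$. The right side of \eqref{eq:master} is thus
at most $A\Omega_N$. This proves the bound on $k$. The risk bound follows from
\eqref{eq:loss}, because $1/\delta=4A_1\max(1,L/s)$.
\end{proof}

\begin{corollary}[Adaptation without $\log N$]\label{cor:holder}
Let the design be regular, $s\ge A_0$ and $N\ge\gamma+L$. Suppose that $p$ depends
on $d_0$ unknown features and is H\"older of order $\beta\in(0,1]$. Then
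\[
  \E\|\pbma-p\|^2\le A'\Bigl(1+\frac Ls\Bigr)
  \Bigl(\frac{\gamma+L}{N}\Bigr)^{2\beta/(2\beta+d_0)},
\]
where $A'$ depends also on $d_0$ and the H\"older constant.
\end{corollary}

\begin{proof}
Let $\rho$ be $\pi$ conditioned on the trees of $\mathcal T(qd_0,\frac14)$ whose
levels cycle through the relevant features. By \eqref{eq:prior} and
\eqref{eq:tiling}, $\kl(\rho\,\|\,\pi)\le A2^{qd_0}(\gamma+L)$. The relevant sides of
all leaves are at most $2^{1-q}$, so $\kl(P\,\|\,Q_T)\le A'2^{-2\beta q}$. Take
$2^q\asymp(N/(\gamma+L))^{1/(2\beta+d_0)}$.
\end{proof}

For fixed $d$, a single fixed $\gamma$ therefore gives error of order
$N^{-\beta/(2\beta+d_0)}$ for all $\beta\le1$ and $d_0$ at once. This is the minimax
rate \citep{yang1999}.

\section{Overfitting below the Threshold}
\label{sec:overfit}

In this section and the next, $L=\log(3d)$. Put $n_*=Ne^{-2\gamma/\nu}$. The weights
\emph{overfit at level $c$} if, as $N\to\infty$,
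\[
  w\bigl\{T:\ k\ge cn_*,\ \|\hat p_T-p\|\ge c\bigr\}\to1\ \text{in probability},
  \qquad \Pr\bigl(\|\pbma-p\|_N\ge c\bigr)\to1.
\]

\begin{theorem}[Overfitting]\label{thm:overfit}
There are positive constants $A_0'$ and $c$ such that, if
\begin{equation}
  1\le\gamma\le\tfrac\nu2\log\log(3d)-A_0',
  \label{eq:sub}
\end{equation}
then the weights overfit at level $c$ for every fixed $P$ with regular design. In
the noise model, $d$ and $\gamma$ may also vary with $N$, provided
$L\log N=o(\sqrt N)$.
\end{theorem}

We first reduce the theorem to a lower bound on $\E\log Z$, and then prove that
bound.

\subsection{A large partition function forces overfitting}

\begin{lemma}\label{lem:energy}
Consider a sequence of problems with arbitrary designs in which $\gamma\ge c_0>0$,
$n_*/(\sqrt N\log N)\to\infty$ and $\E\log Z\ge c_0n_*$. Then the weights overfit at
a level that depends only on $c_0,C,\alpha,\tau$.
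\end{lemma}

\begin{proof}
Changing one observation changes every $\log W_T$, and hence $\log Z$, by at most
$A\log N$. By the bounded differences inequality, $Z\ge e^{c_0n_*/2}$ with
probability tending to one. A random set $\mathcal G$ of trees therefore has
vanishing weight if $\E\int_{\mathcal G}W_T\,d\pi\le e^{c_0n_*/4}$. Note also that
$e^\gamma\le N^{\nu/4}$ for large $N$.

\emph{Size.} For $k\le N$, Lemma~\ref{lem:moment} with $\delta=k/N$ and
\eqref{eq:factor} give $\E W_T\le(AN/k)^{\nu k/2}$. For small $\varepsilon$ and large
$N$,
\[
  \E\int_{k\le\varepsilon n_*}W_T\,d\pi
  \le e^\gamma\sum_{k\le\varepsilon n_*}\Bigl(\frac{An_*}{k}\Bigr)^{\nu k/2}
  \le e^\gamma N\Bigl(\frac A\varepsilon\Bigr)^{\nu\varepsilon n_*/2}\le e^{c_0n_*/4}.
\]

\emph{Error of the average.} By \eqref{eq:factor}, H\"older's inequality and
Lemma~\ref{lem:moment},
\[
  \E W_T^{1-\delta}\le\bigl(\E_Te^{(1-\delta/2)S_T}\bigr)^{1-\delta}
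  \bigl(\E e^{S_T/2}\bigr)^{\delta}\le(A/\delta)^{\nu k/2}.
\]
Take $\delta=\min(1,A_2e^{-2\gamma/\nu})$ with $A_2$ large. Then
$\E\int W_T^{1-\delta}d\pi\le e^\gamma$; this is trivial if $\delta=1$. With
probability tending to one, it follows that $\int W_T^{-\delta}dw\le e^{-c_0n_*/4}$.
Put $c_1=c_0/(8A_2)$ and note that $\delta N\le A_2n_*$. The inequalities of Jensen
and Markov give
\begin{equation}
  \int\log W_T\,dw\ge2c_1N,\qquad w\{\log W_T<c_1N\}\le e^{-c_0n_*/8}.
  \label{eq:gain}
\end{equation}
By \eqref{eq:sandwich} and $\log x\le x-1$,
\begin{equation}
  \log W_T\le\sum_i\frac{(\hat p_T-p)(Y_i\mid X_i)}{p(Y_i\mid X_i)}.
  \label{eq:linear}
\end{equation}
Integrating against $w$ yields $\|\pbma-p\|_N\ge2\tau c_1$.

\emph{Error of a sampled tree.} Fix $T$ and put $\theta=\min(1,\tau c_1/3)$. Suppose
that $\log W_T\ge c_1N$ and $\|\hat p_T-p\|\le\varepsilon<\theta$. By
\eqref{eq:linear}, at least $\theta N$ observations satisfy
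$(\hat p_T-p)(Y_i\mid X_i)>2\theta$. Round $\hat p_T$ down to multiples of $\theta$,
obtaining $\tilde p$. The set $\{x:\max_y(\tilde p-p)(y\mid x)>\theta\}$ contains
these design points and has $P_X$-mass at most $\varepsilon/\theta$. There are at
most $(2/\theta)^{Ck}$ possible $\tilde p$. The supposed event thus has probability
at most
\[
  (2/\theta)^{Ck}\,2^N(\varepsilon/\theta)^{\theta N}.
\]
Since $\gamma\ge c_0$, we can choose $A_3$ with $\pi(k>A_3N)\le\tau^N$. Then choose
$\varepsilon$ so that the last display is at most $\tau^N$ for $k\le A_3N$. As
$W_T\le\tau^{-N}$, the set $\mathcal G$ of trees for which the event occurs
satisfies $\E\int_{\mathcal G}W_T\,d\pi\le2$. Together with \eqref{eq:gain}, this
completes the proof.
\end{proof}

\subsection{The gain from searching features}

For the observations in a box $R$, let $\hat\ell(R)$ be the value of $\hat\ell$ at
their class counts. For $\lambda\le\frac14$, integrate over trees grown in $R$ to
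define
\[
  \Xi(R)=\int e^{\hat\ell(T)-\hat\ell(R)}\mu_\lambda(dT).
\]
If $R$ holds $n$ observations, then $1\le\Xi(R)\le2C^n$. Let the split $(v,u)$ have
children $R',R''$ and gain $G=\hat\ell(R')+\hat\ell(R'')-\hat\ell(R)$. Then
\begin{equation}
  \Xi(R)=1+\frac\lambda d\sum_{v=1}^d\int_0^1e^{G}\,\Xi(R')\,\Xi(R'')\,du.
  \label{eq:recursion}
\end{equation}
To reach the coefficient $\nu/2$, splits at all levels must gain, and not only the
last ones. We arrange this by giving each level its own features.

\begin{lemma}[Gain in a block]\label{lem:block}
For $b\ge1$ there is $A_4=A_4(b,C)$ with the following property. Let $m=2^H\ge8$,
$d\ge e^{A_4m}$ and $g:=\log(\lambda m^{\nu/2})\ge0$. Suppose that $R$ contains
independent uniform points with fixed labels, and that every class count lies in
$[m^2,bm^2]$. Then $\E\log\Xi(R)\ge m(g/4-A_4)$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $b$ and $C$. Assign height $H$ to $R$.
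Choose disjoint feature sets $\mathcal V_1,\dots,\mathcal V_H$ with
$|\mathcal V_h|=\lfloor2^{-h}d\rfloor\ge2^{-h-1}d$. Call a split at height $h$
\emph{good} if the counts $n_y$ of the cell and $l_y$ of its left child satisfy
$|l_y-n_y/2|\le2^{-h-2}n_y$ for all $y$. Any count vector reached at height $h$
through good splits satisfies
\begin{equation}
  2^{h-1}m\le n_y\le2^{h+1}bm.
  \label{eq:counts}
\end{equation}

\emph{One split.} Take a cell of independent uniform points with counts
\eqref{eq:counts}, where $h\ge1$. Put $J_v=\int_0^1e^G\one\{\text{good}\}\,du$. For
uniform $u$, the left counts take the value $(l_y)$, with total $l$, with
probability
\[
  \frac1{n+1}\binom nl^{-1}\prod_y\binom{n_y}{l_y}.
\]
Writing $\mathsf h$ for binary entropy, $G=n\mathsf h(l/n)-\sum_yn_y\mathsf h(l_y/n_y)$.
Stirling's formula gives $\binom nl\asymp n^{-1/2}e^{n\mathsf h(l/n)}$ for
$l/n\in[\frac14,\frac34]$. For a good split, the displayed probability times $e^G$
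is therefore at least $cn^{-1-\nu/2}$. There are at least $(m/8)^C$ good vectors, so
\[
  \E J_v\ge c\,m^{\nu/2}2^{-h(1+\nu/2)}\ge c/m.
\]
A good split has $G\le4\sum_yn_y(l_y/n_y-\frac12)^2\le Am$, so $J_v\le e^{Am}$. The
$J_v$ are independent and identically distributed. By Chebyshev's inequality, their
average over $\mathcal V_h$ falls below half its mean with probability at most
$Am^2e^{Am}/d$. For large $A_4$ this is at most $1/(2m)\le2^{-h-1}$. Hence, with
probability at least $1-2^{-h-1}$,
\begin{equation}
  \log\Bigl(\frac\lambda d\sum_{v\in\mathcal V_h}J_v\Bigr)\ge g-Ah.
  \label{eq:onesplit}
\end{equation}

\emph{All levels.} Put $\Xi_0=1$ and
\[
  \Xi_h(R)=\max\Bigl\{1,\ \frac\lambda d\sum_{v\in\mathcal V_h}
  \int_0^1e^G\one\{\text{good}\}\,\Xi_{h-1}(R')\,\Xi_{h-1}(R'')\,du\Bigr\}.
\]
By \eqref{eq:recursion}, $\Xi_h\le\Xi$. Let $x_h\ge0$ be the least value of
$\E\log\Xi_h$ over count vectors reachable at height $h$. Condition on the
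coordinates in $\mathcal V_h$. They determine the event \eqref{eq:onesplit} and the
members of all possible children. The variables $\Xi_{h-1}$ use only the
coordinates in $\mathcal V_1,\dots,\mathcal V_{h-1}$, which remain independent and
uniform. On the event \eqref{eq:onesplit}, apply Jensen's inequality to the law on
$(v,u)$ proportional to $e^G\one\{\text{good}\}$. Off this event, use $\Xi_h\ge1$.
We obtain
\[
  x_h\ge(1-2^{-h-1})(g+2x_{h-1})-Ah.
\]
Divide by $2^h$, keep the term in $g$ only for $h=1$, and iterate. Since
$\prod_{h\ge1}(1-2^{-h-1})\ge\frac12$, the result is $2^{-H}x_H\ge g/4-2A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overfit}]
Take $b=32/\tau^3$, $\lambda=e^{-\gamma-a}/4$, and a large constant $g_0$. Let $m$ be
the least power of two with $\log(\lambda m^{\nu/2})\ge g_0$. Then
$m\ge e^{2g_0/\nu}$ and $\gamma\le\nu m/2$. Once $g_0$ is fixed, we also have
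$m\le Ae^{2\gamma/\nu}$, so \eqref{eq:sub} with large $A_0'$ ensures $d\ge e^{A_4m}$.

For large $N$, choose $D$ with $4m^2/\tau^2\le N2^{-D}<8m^2/\tau^2$. In every leaf of
a tree $T_0\in\mathcal T(D,\frac14)$, the expected class counts lie in
$[2m^2,bm^2/2]$. By Chebyshev's inequality, the counts of a given leaf all lie in
$[m^2,bm^2]$ with probability at least $\frac12$. Restricting $Z$ to extensions of
these trees and using \eqref{eq:prior} and \eqref{eq:sandwich},
\[
  Z\ge(1-e^{-\gamma})e^{-a}\int_{\mathcal T(D,1/4)}\Lambda_{T_0}\prod_j\Xi(R_j)\,\mu_\lambda(dT_0).
\]
Let $\operatorname{av}$ denote the normalised $\mu_\lambda$-average over $T_0$.
Jensen's inequality and \eqref{eq:tiling} give
\begin{equation}
  \E\log Z\ge-2^D(\gamma+A)
  +\operatorname{av}\Bigl[-N\kl(P\,\|\,Q_{T_0})+\sum_j\E\log\Xi(R_j)\Bigr].
  \label{eq:freelower}
\end{equation}
In the noise model the divergence vanishes, and Lemma~\ref{lem:block} gives
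$\E\log\Xi(R_j)\ge\frac m2(g_0/4-A_4)$.

For a general fixed $P$, the number $m$ is fixed and $D\to\infty$. The features
along each branch are independent and uniform, so the leaf diameters tend to zero
in $\operatorname{av}$-probability. Approximating the joint density of $(X,Y)$ in
$L^1$ by a continuous function, we see that its leafwise averages converge to it in
$L^1$, in $\operatorname{av}$-mean. The density is bounded above and below, so
$\operatorname{av}\kl(P\,\|\,Q_{T_0})\to0$. Moreover, for any $\varepsilon>0$, in an
average fraction $1-o(1)$ of the leaves all the laws of $X$ given
$\{X\in R_j,Y=y\}$ are within $\varepsilon$ of uniform in total variation. In such a
leaf, given $n\le Cbm^2$ labels, replacing the points by uniform ones changes the
mean of $\log\Xi$ by at most $n\varepsilon\log(2C^n)$. This is at most $m$ for small
$\varepsilon$. The remaining leaves contribute non-negatively.

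In both cases, for large $g_0$, \eqref{eq:freelower} becomes
\[
  \E\log Z\ge2^D\Bigl[\frac m4\Bigl(\frac{g_0}4-A_4-1\Bigr)-\frac{\nu m}2-A\Bigr]-o(n_*)
  \ge2^Dm-o(n_*)\ge cn_*.
\]
Since $n_*\ge N/L$, Lemma~\ref{lem:energy} applies.
\end{proof}

\subsection{Failure of the average out of sample}

\begin{corollary}\label{cor:out}
Assume \eqref{eq:sub} and $L\log N=o(\sqrt N)$, and let $p$ be constant. There are
designs, depending on $N$, for which $\|\pbma-p\|\ge c/(L\log N)$ with probability
tending to one.
\end{corollary}

\begin{proof}
Draw $J=\lceil A_5NL\log N\rceil$ independent uniform atoms, and let $P_X$ be uniform
on them. A sample from $P_X$ has at most $N^2/J$ repeated draws in expectation.
Replacing these by fresh uniform points produces a sample from the noise model,
and each replacement changes $\log Z$ by at most $A\log N$. By the preceding proof,
for large $A_5$,
\[
  \E\log Z\ge cn_*-AN^2(\log N)/J\ge cn_*/2.
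\]
Fix distinct atoms for which the conditional expectation obeys this bound. By
Lemma~\ref{lem:energy}, the errors of $\pbma$ at the design points sum to at least
$cN$ with probability tending to one. Only $o_P(N)$ points are repeats, and each
atom has mass $1/J$.
\end{proof}

For example, take $d=N$ and constant $p$. When $\gamma=\frac\nu2\log\log N+A$,
Theorem~\ref{thm:oracle} gives $\E\|\pbma-p\|\le N^{-1/2+o(1)}$ for every design.
When $\gamma=\frac\nu2\log\log N-A$, the error is at least $c/\log^2N$ for some
design.

\section{The Critical Point}
\label{sec:sharp}

The previous theorems leave a bounded window of $\gamma$, in which the tree size
might grow like a fractional power of $N$. In the noise model this can happen for
at most one value of $\gamma$.

\begin{theorem}[Sharp transition]\label{thm:sharp}
In the noise model there is, for every $d$, a number $\gamma_c\ge0$ with
$|\gamma_c-\frac\nu2\log\log(3d)|\le A$ such that the following hold.

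\smallskip\noindent
\textup{(a)} If $\gamma>\gamma_c$, then $\int k\,dw=O_P(1)$ and
$\|\pbma-p\|+\|\pbma-p\|_N=O_P(N^{-1/2})$.

\smallskip\noindent
\textup{(b)} If $0<\gamma<\gamma_c$, then the weights overfit at some positive level.
\end{theorem}

In the rest of this section, constants may also depend on $d$ and on the prior
parameters. In the noise model $Q_T=P$, so $e^{-ak}\le W_T\le e^{S_T}$. For
$\lambda\le\frac14$ and $K\ge1$, define
\[
  F_{N,K}=\log\int_{K\le k<2K}W_T\,d\mu_\lambda.
\]
Let $\langle\cdot\rangle_K$ be the average under the probability measure
proportional to $\one\{K\le k<2K\}W_T\,d\mu_\lambda$.

\begin{lemma}[Stability]\label{lem:stable}
Uniformly in $N,K\ge1$,
\[
  \E\langle(k+V_T)^2\rangle_K\le AK^2,\qquad
  \operatorname{Var}F_{N,K}\le AK^{5/4},\qquad
  \E F_{N+1,K}\ge\E F_{N,K}-\frac{AK^{5/4}}N.
\]
\end{lemma}

\begin{proof}
Let $\delta=1/(4A_1)$ and
$\Theta=\int_{K\le k<2K}W_Te^{-\delta S_T+B/2}d\mu_\lambda$. By
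Lemma~\ref{lem:moment}, $\E\Theta\le e^{AK}$. Also $F_{N,K}\ge-AK$, so
Lemma~\ref{lem:uniform} gives $\langle e^{B/4}\rangle_K\le e^{AK+\xi}\Theta$. The
function $(1+\log x)^2$ is concave on $[1,\infty)$. Hence
\[
  \E\langle B^2\rangle_K\le A\,\E(K+\xi+\log_+\Theta)^2\le AK^2,
\]
and the first claim follows from Lemma~\ref{lem:uniform}.

Write $\log W_T=\sum_j\varphi(\bn_j)$, where $\varphi=S-r$ and
$S(\bn)=n\,\kl(\bn/n\,\|\,p)$. Put $\chi(\bn)=(1+S(\bn))^{5/4}/(1+n)$. Let $\bn'$ arise
from $\bn$ by removing an observation, adding one, or both, and let
$\boldsymbol e_y$ be the $y$th unit vector. We claim that
\begin{equation}
  [\varphi(\bn')-\varphi(\bn)]^2\le A\chi(\bn),\qquad
  \sum_yp_y[\varphi(\bn+\boldsymbol e_y)-\varphi(\bn)]\ge-A\chi(\bn).
  \label{eq:increments}
\end{equation}
If $n\le8/\tau$ or some $n_y<\tau n/2$, then $1+S\ge c(1+n)$ and so
$\chi\ge c(1+n)^{1/4}$. The increments are $O(\log(2+n))$, and the claim holds.
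Otherwise, Taylor's formula and Lemma~\ref{lem:penalty} give
\[
  \varphi(\bn')-\varphi(\bn)=\sum_y(n_y'-n_y)\log\frac{n_y}{np_y}+O(1/n).
\]
By Pinsker's inequality, each squared logarithm is at most $AS/n$. Their
$p$-average, before squaring, is $-\kl(p\,\|\,\bn/n)\ge-AS/n$. This proves
\eqref{eq:increments}.

Next, $(n_j+\bar n_j)\chi(\bn_j)\le A(1+V_j)^{5/4}$. If $\bar n_j\le2n_j$, this follows
from $S_j\le AV_j$. Otherwise $\bar n_j\le6V_j$, while \eqref{eq:factor} gives
$\chi(\bn_j)\le A(1+S_j)^{1/4}$. Summing over leaves and using the first claim,
\begin{equation}
  \E\Bigl\langle\sum_j(n_j+\bar n_j)\chi(\bn_j)\Bigr\rangle_K
  \le A\,\E\langle(k+V_T)^{5/4}\rangle_K\le AK^{5/4}.
  \label{eq:influence}
\end{equation}

Let a superscript $(i)$ mean that observation $i$ is replaced by an independent
copy. Jensen's inequality gives
$F_{N,K}-F^{(i)}_{N,K}\le\langle\log W_T-\log W_T^{(i)}\rangle_K$. The copy falls in
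leaf $j$ with probability $\bar n_j/N$. The Efron--Stein inequality
$\operatorname{Var}F\le\sum_i\E(F-F^{(i)})_+^2$ \citep[Theorem~3.1]{boucheron2013},
with \eqref{eq:increments} and \eqref{eq:influence}, proves the variance bound.
Adding an independent observation and using Jensen's inequality in the same way,
\[
  \E F_{N+1,K}-\E F_{N,K}\ge-\frac AN\,\E\Bigl\langle\sum_j\bar n_j\chi(\bn_j)\Bigr\rangle_K.
\]
By \eqref{eq:influence}, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Gamma=\{\gamma>0:\liminf_NN^{-1}\E\log Z>0\}$ and
$\gamma_c=\sup(\Gamma\cup\{0\})$. Since $Z/(1-e^{-\gamma})$ decreases in $\gamma$,
every positive $\gamma<\gamma_c$ belongs to $\Gamma$. Lemma~\ref{lem:energy} now
gives (b). Taking $\rho=\pi$ shows that $\Omega_N=\gamma$, so (b) and the size bound
in \eqref{eq:oracle} force $\gamma_c\le\frac\nu2\log L+A_0$. The proof of
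Theorem~\ref{thm:overfit} gives $\gamma_c\ge\frac\nu2\log L-A_0'-1$.

For (a), fix $\gamma'\in(\gamma_c,\gamma)$, and put $\varepsilon=(\gamma-\gamma')/4$ and
$\lambda=e^{-\gamma'}/4$. We claim that
\begin{equation}
  \sup_n\E F_{n,K}\le\varepsilon K\qquad\text{for all large }K.
  \label{eq:finitesize}
\end{equation}
Suppose instead that $\E F_{n,K}>\varepsilon K$ for some $n$ and a large $K$. We show
that copies of this one problem can be tiled to give $\gamma'\in\Gamma$.

Since $F_{n,K}\le n\log(1/\tau)+\log2$, we have $n\ge cK$. Put $\theta=K^{-1/3}$. By
Lemma~\ref{lem:stable},
\[
  \E F_{n',K}\ge\varepsilon K-AK^{5/4}\theta\ge\varepsilon K/2
  \qquad\text{for }n\le n'\le(1+\theta)n.
\]
For large $N$, choose $D$ such that $z=2^D(1+\theta/2)n/N\in(\frac14,\frac12]$.
Consider the trees whose root has $|u/z-1|\le\theta/40$, whose left subtree lies in
$\mathcal T(D,\theta/40)$, and whose right child is a leaf. By \eqref{eq:tiling}
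they have $\mu_\lambda$-mass at least $\exp(-A2^D\log K)$. Each of their $2^D$ left
cells has expected count between $(1+\theta/4)n$ and $(1+3\theta/4)n$. By Chebyshev's
inequality, its count lies in $[n,(1+\theta)n]$ with probability at least
$1-32/(\theta^2n)\ge\frac12$.

Given its count, the rescaled data in a cell are a sample from the noise model. If
the count is in this window, attach all subtrees with $K\le k<2K$. Otherwise keep
the cell as a leaf, whose factor in $W_T$ is at least $e^{-a}$. Both $W_T$ and
$\mu_\lambda$ factorise over the cells. By \eqref{eq:prior} and Jensen's inequality,
the partition function at $\gamma'$ satisfies
\[
  \E\log Z\ge2^D(\varepsilon K/4-A\log K)-A.
\]
Since $2^D\ge N/(8n)$ and $K$ is large, $\gamma'\in\Gamma$. This contradiction proves
\eqref{eq:finitesize}.

By \eqref{eq:finitesize} and Lemma~\ref{lem:stable},
$\Pr(F_{N,K}>2\varepsilon K)\le AK^{-3/4}$ for large $K$, uniformly in $N$. For large
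$K_0$, let $\mathcal E$ be the event that $F_{N,K}\le2\varepsilon K$ for all powers of
two $K\ge K_0$. It has probability at least $1-AK_0^{-3/4}$. The single-leaf tree
gives $Z\ge(1-e^{-\gamma})e^{-a}$ at $\gamma$. On $\mathcal E$, for these $K$,
\[
  w\{K\le k<2K\}\le AK^{3/2}e^{-4\varepsilon K+F_{N,K}}\le Ae^{-\varepsilon K}.
\]
The same comparison of measures gives
$\int_{K\le k<2K}(k+V_T)\,dw\le Ae^{-\varepsilon K}\langle k+V_T\rangle_K$. For each
of the finitely many smaller blocks, the density $d\pi/d\mu_\lambda$ varies by a
bounded factor, so this integral is at most a constant times
$\langle k+V_T\rangle_K$. By Lemma~\ref{lem:stable},
$\E[\one_{\mathcal E}\int(k+V_T)\,dw]$ is therefore bounded in $N$. As $K_0$ is
arbitrary, $\int(k+V_T)\,dw=O_P(1)$. Since $p_T=p$, part (a) follows from
\eqref{eq:SV}.
\end{proof}

\section{Decision-Theoretic Implications}
\label{sec:decision}

\subsection{The cost of commitment}

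For any loss with values in $[0,1]$, acting optimally under $q$ costs at most
$2\|q-p\|$ more than acting optimally under $p$. This gives a form of the
commitment rule of \citet{jakaite2026} that is valid over the full tree space.

\begin{corollary}[Sample size for commitment]\label{cor:commit}
Take $L$ and $s\ge A_0$ as in Theorem~\ref{thm:oracle}, and let
$\pi_\varepsilon=\pi\{T:\kl(P\,\|\,Q_T)\le\varepsilon^2\}$. If
$N\ge(\gamma-\log\pi_\varepsilon)/\varepsilon^2$, then acting on $\pbma$ has expected
excess loss at most $A\varepsilon\sqrt{1+L/s}$.
\end{corollary}

\begin{proof}
Conditioning $\pi$ on the stated set gives a $\rho$ showing that
$\Omega_N\le2N\varepsilon^2$. Apply Theorem~\ref{thm:oracle}.
\end{proof}

Prior mass near the truth is not enough on its own to control the risk. In
Corollary~\ref{cor:out} we have $\pi_\varepsilon=1$ for every $\varepsilon$, and yet
the error of $\pbma$ decays at best logarithmically when $d=N$.

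\subsection{Entropy does not collapse}

\citet{jakaite2026} also propose to commit once the entropy of the size weights
$w_k=w\{k(T)=k\}$ has collapsed. Their exponential bound needs a WAIC gap of order
$N$ in favour of the best size. No such gap exists against larger trees, in keeping
with the classical inconsistency of AIC \citep{shibata1976}.

\begin{proposition}[Entropy floor]\label{prop:entropy}
Let $q_\gamma=e^{-\gamma-2a}/4$. For every data set and every $k$,
$w_{k+1}\ge q_\gamma w_k$. Consequently $-\sum_kw_k\log w_k\ge q_\gamma$.
\end{proposition}

\begin{proof}
Splitting a leaf cannot decrease $\hat\ell$, so it multiplies $W_T$ by at least
$e^{-2a}$. A tree with $k$ leaves has $k$ leaves to split, and a tree with $k+1$
leaves arises in at most $k$ such ways. Hence $I_k=\int_{k(T)=k}W_T\,d\mu_1$
satisfies $I_{k+1}\ge e^{-2a}I_k$. The first claim follows from
$\Cat_k\le4\Cat_{k-1}$. Summing a geometric series gives $w_k\le1-q_\gamma$ for all
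$k$, so the entropy is at least $-\log(1-q_\gamma)$.
\end{proof}

Commitment to the \emph{predictions} can thus be justified even though, at fixed
$\gamma$, the weights never commit to a tree size.

\section{Discussion}
\label{sec:discussion}

\paragraph{Prior choice.}
The uniform choice of feature already charges $\log d$ per split. WAIC weights need
a further $\frac{C-1}2\log\log d$, so no fixed default such as $\gamma=1$ is safe in
all dimensions. A choice $\gamma\asymp L$ with a large enough constant also removes
the factor $1+L/s$ from the oracle inequality.

\paragraph{Extensions.}
We used the criterion only through Lemma~\ref{lem:penalty} and \eqref{eq:sandwich}.
The leave-one-out score $\sum_yn_y\log[(n_y-1+\alpha)/(n-1+C\alpha)]$ is at most
$\sum_yn_y\log\hat p_y$. Its penalty is
\[
  r(\bn)=n\log\Bigl(1+\frac{C\alpha-1}n\Bigr)
  -\sum_{y:\,n_y>0}n_y\log\Bigl(1+\frac{\alpha-1}{n_y}\Bigr),
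\]
which is bounded, and equals $\nu+O(1/n)$ when all $n_y\ge\tau n/4$. All our results
therefore hold for leave-one-out weights, with a different $a$ and possibly a
different $\gamma_c$.

\paragraph{Limitations.}
The additive constants are not explicit. The theorems do not decide whether
$\gamma=1$ is safe for a particular small $d$, where $\gamma_c$ may be zero. The
single critical point is proved only for the noise model. For a fixed regular
design below the threshold, we prove out-of-sample failure of a sampled tree and
in-sample failure of the average; the out-of-sample behaviour of the average
remains open. We study the exact weights, without a minimum leaf size, and say
nothing about the mixing of samplers.

\appendix

\section{Uniform Deviations over Trees}
\label{sec:uniform}

\subsection{Coding continuous thresholds}

Rounding every threshold to precision $1/N$ would cost $\log N$ per split. We
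instead round each threshold at the scale of the thinnest leaf that it bounds.

\begin{lemma}[Tree coding]\label{lem:code}
Let $L=\log(3d)$, $K\ge1$ and $\varepsilon\in(0,1]$. The trees with $\kappa(T)\le K$
can be divided into at most $(e/\varepsilon)^{AK}$ groups with the following
property. Trees in a group have the same shape, and there are boxes $R_j^\pm$,
depending only on the group, such that $R_j^-\subseteq R_j\subseteq R_j^+$ and
$|R_j^+|\le(1+\varepsilon)|R_j^-|$.
\end{lemma}

\begin{proof}
Label each end of each side of a cell by the node whose cut created it. Ends on
the boundary of the cube have no label. Every label of an internal cell is
inherited by at least one child. Let $b_\eta$ be the side length of the cell of
$\eta$ in direction $v_\eta$. Let $z_\eta$ be the least side length in that direction
among leaves carrying the label $\eta$.

Follow the path from $\eta$ to a minimising leaf. The ratio $z_\eta/b_\eta$ is the
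product of the factors $u$ or $1-u$ on those edges of the path that cut direction
$v_\eta$. Each such edge ends in a cell whose side in that direction carries the
label $\eta$. A side has only two ends, so an edge is used by at most two nodes
$\eta$. Therefore
\begin{equation}
  \prod_\eta b_\eta/z_\eta\le e^{2B(T)}.
  \label{eq:charge}
\end{equation}

Put $\varepsilon'=\varepsilon/(10d)$. Let $I_\eta\ni t_\eta$ be the dyadic interval with
length in $(\varepsilon'z_\eta/2,\varepsilon'z_\eta]$. Group the trees by shape,
features and $(I_\eta)$. The group determines each end of each side of a leaf to
within $\varepsilon'$ times the length of that side. The resulting inner and outer
boxes have volume ratio at most
$[(1+2\varepsilon')/(1-2\varepsilon')]^d\le1+\varepsilon$.

To count the groups, fix the shape and features. Each end of the $v_\eta$-side of
the cell of $\eta$ is either a boundary point or lies in $I_{\eta'}$ for its
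labelling ancestor $\eta'$. Let $J_\eta$ be the convex hull of these two sets. It is
determined by the intervals of the ancestors. Since $z_{\eta'}\le b_\eta$, we have
$b_\eta\le|J_\eta|\le2b_\eta$. Thus
$1\le|J_\eta|/|I_\eta|\le4b_\eta/(\varepsilon'z_\eta)$.

For any interval $J$, the sum of $(|I|/|J|)^2$ over dyadic intervals $I$ that meet
$J$ and satisfy $|I|\le|J|$ is at most $6$. Summing from the leaves to the root, the
quantities $\prod_\eta(|I_\eta|/|J_\eta|)^2$ therefore have total at most $6^k$ over
all groups. By \eqref{eq:charge}, each is at least $(\varepsilon'/4)^{2k}e^{-4K}$. So
there are at most $6^k(4/\varepsilon')^{2k}e^{4K}$ groups. Multiply by the at most
$(4d)^k$ choices of shape and features, and sum over $k\le K/L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use the following standard fact. Suppose that every $f\in\mathcal F$ satisfies
$|f|\le1$ and $Pf^2\le\sigma^2$. Suppose also that, for some $K\ge1$ and every
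$\varepsilon\in(0,1]$, the class is covered by $(e/\varepsilon)^{AK}$ brackets of
squared $L^2(P)$-width at most $A\varepsilon\sigma^2$. Then, with probability at least
$1-e^{-t}$,
\begin{equation}
  \sup_{f\in\mathcal F}N|(\PN-P)f|\le A\bigl\{\sigma\sqrt{N(K+t)}+K+t\bigr\}.
  \label{eq:bracket}
\end{equation}
Indeed, the bracketing maximal inequality \citep[Lemma~19.36]{vaart1998} bounds the
mean by $A(\sigma\sqrt{NK}+K)$, and Talagrand's inequality \citep{bousquet2002} gives
the tail. Suprema are replaced by measurable covers where necessary.

Fix an integer $K\le N$ and consider the trees with $\kappa(T)\le K$. We verify the
hypothesis for the classes $\{f_T\}$ and $\{g_T\}$, with $\sigma=1$. We also verify it,
for every $\sigma\ge N^{-1/2}$, for the class $\mathcal F_\sigma$ of functions that
take a constant value $f_{jy}\in[-1,1]$ on each $R_j\times\{y\}$ and satisfy
$Pf^2\le\sigma^2$.

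\paragraph{Regular designs.}
Work within one group of Lemma~\ref{lem:code}. The complement of $\bigcup_jR_j^-$ has
$P_X$-mass at most $A\varepsilon$, and there we bracket $f_T$ and $g_T$ by $[0,1]$. On
$R_j^-$, rounding $p_j$ to mesh $\varepsilon$ determines $g_T$ to within $A\varepsilon$.
On $R_j^-\times\{y\}$, the function $f_T$ is the indicator of one of the nested sets
$\{x:p(y\mid x)<q\}$, $q\in[0,1]$. Grouping these sets by their mass gives at most
$1+1/\varepsilon$ brackets, each with gap of mass at most $\varepsilon P_X(R_j^-)$. This
settles the first two classes.

For $f\in\mathcal F_\sigma$, regularity gives $\sum_{j,y}f_{jy}^2|R_j^-|\le A\sigma^2$.
Put
\[
  \omega_j=\min\Bigl\{1,\ \sigma\sqrt{\varepsilon/(k|R_j^-|)}\Bigr\},\qquad
  i_{jy}=\lfloor f_{jy}/\omega_j\rfloor,\qquad
  M_j=\omega_j\bigl(1+\max_y|i_{jy}|\bigr).
\]
Then $\sum_{j,y}i_{jy}^2\le Ak/\varepsilon$, so there are at most
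$(A/\varepsilon)^{Ck/2}$ possible integer vectors. On $R_j^-\times\{y\}$ use the
bracket $[\omega_ji_{jy},\omega_j(i_{jy}+1)]$. Outside $\bigcup_jR_j^-$ use
$\pm\max\{M_j:x\in R_j^+\}$. The squared width is at most
\[
  A\sum_j\omega_j^2|R_j^-|+A\sum_jM_j^2\,|R_j^+\setminus R_j^-|\le A\varepsilon\sigma^2.
\]

\paragraph{Arbitrary designs.}
Now $L=\log(3Nd)$. Put $J=\lceil N^2/\varepsilon\rceil$. Using quantiles, divide each
axis into at most $2J+1$ pieces, each either a point or an interval of marginal
mass at most $1/J$. Group the trees by shape, features and the pieces containing
their thresholds. Within a group, the leaf containing $x$ is the same for all
trees, except for $x$ in a set of mass at most $k/J\le\varepsilon/N$. On that set use
the bracket $[-1,1]$. Elsewhere treat $f_T$ and $g_T$ as before, and round the
$f_{jy}$ to mesh $\sqrt{\varepsilon/N}$. The squared widths are at most
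$A\varepsilon\sigma^2$. Since $k\le K/L$, the number of brackets is at most
$(3Nd/\varepsilon)^{AK/L}\le(e/\varepsilon)^{AK}$.

\paragraph{Conclusion.}
Apply \eqref{eq:bracket} with $t+K$ in place of $t$. For $f=f_T$ and $f=g_T$, together
with the trivial bound $|(\PN-P)f|\le1$, it gives $N[(\PN-P)f]^2\le A(K+t)$.

For $V_T$, put $M=A_6(K+t)$ and $\sigma^2=M/N$. If $V_T>M$, define
\[
  f_{jy}=\frac M{V_T}\cdot\frac{\Delta_j}{\bar n_j+\Delta_j}\,
  \operatorname{sign}(n_{jy}-\bar n_{jy}).
\]
Then $|f|\le1$ and $NPf^2\le M^2/V_T\le M$, so $f\in\mathcal F_\sigma$. But
$N(\PN-P)f=M$, which contradicts \eqref{eq:bracket} when $A_6$ is large. Hence
$V_T\le M$, and \eqref{eq:SV} bounds $S_T$.

A union bound over $K=1,\dots,N$ has total failure probability at most $Ae^{-t}$.
For trees with $\kappa(T)>N$, all four quantities are at most $AN$ and there is
nothing to prove. Thus, with probability at least $1-Ae^{-t}$, the asserted bounds
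hold for all trees with $t$ in place of $\xi$. Take $\xi$ to be the least such
$t\ge0$. \qed

\end{document}
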